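# Noise Tolerance and Co-training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Darnstädt, Simon and Szörényi showed that, up to logarithmic factors, $\sqrt{\sigma/\varepsilon}$ correctly labeled examples are necessary and sufficient for supervised Co-training under the Conditional Independence Assumption. Here $\sigma$ is a combinatorial parameter of the two concept classes. They left the case of noisy data open. We prove that $O(\sqrt{\sigma/\varepsilon})$ examples suffice even if an adversary inverts 49% of the labels. We also determine, class by class and up to absolute constants, the rate at which entire examples may be corrupted in addition. It is $\sqrt{\varepsilon/\sigma}+\varepsilon^{2/3}$ for malicious noise and $\sqrt{\varepsilon/\sigma}+\varepsilon$ for nasty noise. In particular, Co-training lifts the Kearns–Li limit on malicious noise from order $\varepsilon$ to order $\varepsilon^{2/3}$ for all classes of finite VC-dimension. With $k$ views, the optimal exponent is $2/(k+1)$.

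*Keywords:* PAC-learning, Co-training, malicious noise, nasty noise

## 1. Introduction

In Co-training [4], an instance consists of two views, each of which determines the label. Darnstädt, Simon and Szörényi [10] proved that conditional independence of the views helps even a learner without unlabeled data: its sample size may grow like $1/\sqrt{\varepsilon}$ instead of $1/\varepsilon$. Their learners are built from version spaces, so a single wrong label can eliminate the target. They asked whether their results extend to noisy settings.

We show that their sample size survives almost the largest possible amount of label noise. We also find a second benefit of Co-training. A learner can reach an error of much smaller order than the fraction of examples supplied by an adversary, even for classes to which the $1/\sqrt{\varepsilon}$ bound does not apply.

### 1.1. Related work

*Supervised Co-training.* Let $s_b^+$ and $s_b^-$ be the sizes of the largest singleton and co-singleton subclasses of the class $\mathcal C_b$, for $b=1,2$, and put
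$$\sigma=\max\{s_1^+s_2^+,\;s_1^-s_2^-\}.$$
By Theorems 5 and 6 of [10], the noise-free sample complexity is $\tilde\Theta(\sqrt{\sigma/\varepsilon})$, essentially in the range $\varepsilon\le1/\sigma$. See also the thesis [8]. Later bounds for the closure algorithm [9, 12] can be used to remove the logarithmic factors, so we claim no novelty for their absence in the noise-free case.

*Semi-supervised Co-training.* Balcan and Blum [1] showed that one label suffices if enough unlabeled data is available. They observed that two hypotheses which rarely disagree must be close to the target, to its complement, or to a constant. Our Lemma 1 is a robust form of their observation.

*Adversarial noise.* Malicious noise was introduced by Valiant [17]. Kearns and Li [13] proved that no nontrivial class is PAC-learnable at a rate of $\varepsilon/(1+\varepsilon)$ or more. Bshouty, Eiron and Kushilevitz [6] introduced nasty noise and obtained a limit of the same order. Blanc [2] recently found the optimal error of randomized hypotheses in both models, and it remains linear in the noise rate. Blanc, Huang, Malkin and Servedio [3] showed that the two models are equivalent for efficient distribution-free learning, and separated them for fixed distributions under a cryptographic assumption. We know of no earlier determination of the noise tolerance of Co-training.

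### 1.2. Our main result

As in Theorem 6 of [10], we assume $s_b^\pm\ge3$, but we allow these numbers to be infinite. Let $d<\infty$ be the larger of the two VC-dimensions, and put
$$\eta_0=\sqrt{\varepsilon/\sigma}\qquad(\eta_0=0\text{ if }\sigma=\infty).$$

**Theorem 1.** *There are absolute constants $c,K>0$ such that the following holds for all such classes, every accuracy $\varepsilon\le c$, and confidence $9/10$.*

*(a) If $\varepsilon\le1/\sigma$ and $\eta\le c\eta_0$, then $\Theta(\sqrt{\sigma/\varepsilon})$ examples are necessary and sufficient under malicious or nasty noise of rate $\eta$.*

*(b) Under malicious noise of rate $\eta\le c\varepsilon^{2/3}$, a sample of size $O(d\ln(1/\varepsilon)/\varepsilon)$ is sufficient. If $\eta\ge K\eta_0$, a sample of size $\Omega(1/\varepsilon)$ is necessary.*

*(c) The supremum of the noise rates at which learning is possible is*
$$\Theta\big(\sqrt{\varepsilon/\sigma}+\varepsilon^{2/3}\big)\ \text{ for malicious noise},\qquad \Theta\big(\sqrt{\varepsilon/\sigma}+\varepsilon\big)\ \text{ for nasty noise}.$$

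*The learners succeed even if an adversary also inverts 49% of the labels. The impossibility results use no such inversions. All hidden constants are absolute.*

Part (a) strengthens the bound of [10]. The rate $\eta_0$ is just the reciprocal of the sample size, so the main content of (a) is the tolerance of wrong labels. Parts (b) and (c) describe what happens above that rate. For singletons over $\varepsilon^{-1/4}$ points, for example, the sample complexity under malicious noise has order $\varepsilon^{-3/4}$ until $\eta$ reaches order $\varepsilon^{3/4}$. It then jumps to $\tilde\Theta(1/\varepsilon)$, and becomes infinite when $\eta$ reaches order $\varepsilon^{2/3}$.

For half-planes we have $\sigma=\infty$. The best attainable error is then $\Theta(\eta^{3/2})$ under malicious noise and $\Theta(\eta)$ under nasty noise, which separates the two models without computational assumptions.

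### 1.3. Organization of the paper

Section 2 fixes the model and lists the tools we use. Section 3 studies pairs of hypotheses that rarely disagree. Section 4 contains the learners, the lower bounds, the proof of Theorem 1, and the extension to $k$ views. Section 5 lists what remains open.

## 2. Definitions, Notations, and Facts

The letters $c,K$ denote positive absolute constants that may differ between statements. We let $0<\delta\le1/10$ and $L=\ln(1/\delta)$. Our proofs exclude a bounded number of events of probability at most $\delta$ each. Rescaling $\delta$ to account for this changes only the constants.

### 2.1. Tools

**Fact 1 (Chernoff bounds).** *Let $\xi_1,\dots,\xi_n\in[0,1]$ be adapted to a filtration, and let $\bar\xi_i$ be the expectation of $\xi_i$ given the past. Each of the inequalities*
$$\textstyle\sum\xi_i\le2\sum\bar\xi_i+L,\qquad \sum\bar\xi_i\le2\sum\xi_i+2L$$
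*holds with probability at least $1-\delta$.*

Indeed, $e^u\le1+2u$ and $e^{-u}\le1-u/2$ on $[0,1]$. Hence $\exp\sum(\xi_i-2\bar\xi_i)$ and $\exp\sum(\bar\xi_i/2-\xi_i)$ have expectation at most 1, and Markov's inequality applies.

**Fact 2 ([14]).** *Let $\mathcal A$ be a family of events of VC-dimension $D$, let $0<\rho\le1/2$, and let $P_n$ be the empirical measure of $n\ge K(D\ln(1/\rho)+L)/\rho$ independent draws from $P$. With probability at least $1-\delta$, all $A\in\mathcal A$ satisfy*
$$P(A)\le2P_n(A)+\rho\quad\text{and}\quad P_n(A)\le2P(A)+\rho.\tag{1}$$

**Fact 3 ([5]).** *Let $(T_i,S_i)$ be pairs of sets with $|T_i|\le j$ and $|S_i|\le s$, such that $T_i\cap S_{i'}=\emptyset$ if and only if $i=i'$. Then there are at most $\binom{s+j}{j}$ pairs.*

We also use Sauer's Lemma: a class of VC-dimension at most $d$ induces at most $(en/d)^d$ patterns on $n\ge d$ points.

### 2.2. Co-training with noise

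The *singleton size* $s^+(\mathcal C)$ is the supremum of the sizes of finite sets $S$ such that every one-point subset of $S$ has the form $S\cap h$ with $h\in\mathcal C$. It is at least the VC-dimension. The *co-singleton size* $s^-(\mathcal C)$ is the singleton size of the class $\mathrm{co}(\mathcal C)$ of complements. We identify sets with their indicator functions. All sets that occur are assumed measurable, as is the case for countable classes.

Let $\mathcal C_b$ be a class over $X_b$. A *source* is a distribution $P$ of examples $(x,y)$, with $x=(x_1,x_2)$ and $y\in\{0,1\}$, such that:

- $y=h_1^*(x_1)=h_2^*(x_2)$ almost surely, for some $h^*\in\mathcal C_1\times\mathcal C_2$;
- $x_1$ and $x_2$ are independent given $y$.

The error of a hypothesis $f:X_1\times X_2\to\{0,1\}$ is $P(f(x)\ne y)$. A learner, possibly randomized, must reach error at most $\varepsilon$ with probability at least $1-\delta$ for every source and every adversary. As in [10], we disregard running time.

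A *clean sample* $(x^i,y^i)_{i\le m}$ is drawn independently from $P$. An adversary who knows $P$ and the learner turns it into the *observed sample* $(\tilde x^i,\tilde y^i)_{i\le m}$ in one of two ways.

- **Malicious noise of rate $\eta$.** The examples are generated in order. Each is replaced, independently with probability $\eta$, by an arbitrary example that may depend on the past.
- **Nasty noise of rate $\eta$.** The adversary inspects the whole clean sample and replaces examples of its choice. Their number must have distribution $\mathrm{Bin}(m,\eta)$.

In both models, at most $2\eta m+L$ examples are replaced with probability at least $1-\delta$. If we speak of *flips*, the adversary may afterwards inspect everything and invert any $0.49m$ labels or fewer.

## 3. A Closer Look at Almost Compatible Pairs

### 3.1. A reference label

Consider a sample of size $n$ and an integer $t\ge0$. A pair $h\in\mathcal C_1\times\mathcal C_2$ is a *candidate* if $h_1(\tilde x_1^i)\ne h_2(\tilde x_2^i)$ for at most $t$ indices $i$.

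Let $I$ be a smallest set of size at least $n/2$ among the sets
$$\{i:h_1(\tilde x^i_1)=u\},\qquad h\text{ a candidate},\ u\in\{0,1\}.\tag{2}$$
For a candidate $h$, let $v(h)$ be the majority value of $h_1(\tilde x_1^i)$ over $i\in I$. Its *box* is
$$B(h)=B_1(h)\times B_2(h),\qquad B_b(h)=\{x_b:h_b(x_b)\ne v(h)\}.$$
None of these objects depends on the observed labels.

We call the sample *$\rho$-good* if at most $t\le\rho n$ examples were replaced and the clean sample satisfies (1) for all events determined by $(h_1(x_1),h_2(x_2),y)$, with $h\in\mathcal C_1\times\mathcal C_2$. By Sauer's Lemma these events form a family of VC-dimension $O(d)$. In a good sample, $h^*$ is a candidate.

**Lemma 1.** *Let the sample be $\rho$-good with $\rho\le10^{-4}$. There is a label $y_0$ with the following properties, where $\mu_b$ is the law of $x_b$ given $y=y_0$.*

*(a) The sets $I$ and $\{i:y^i=y_0\}$ differ in at most $45\rho n$ indices, and $P(y=y_0)\ge1/5$.*

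*(b) Every candidate satisfies $\mu_b(B_b(h))\le50\rho$ for $b=1,2$. Moreover, $v(h^*)=y_0$.*

*(c) Suppose that fewer than $(1/2-45\rho)n$ observed labels differ from the clean ones. After the observed labels outside $I$ are inverted, the majority label is $y_0$.*

*(d) If $h$ and $u$ define $I$ in (2), then predicting $y_0$ exactly when $h_1(x_1)=u$ has error at most $93\rho$.*

*Proof.* A candidate disagrees on at most $2t$ clean examples, so $P(h_1\ne h_2)\le5\rho$.

For each label $a$ of positive probability, choose $\phi_h(a)\in\{0,1\}$ such that the numbers $q_b=P(h_b\ne\phi_h(a)\mid y=a)$ satisfy $q_1+q_2\le1$. For a label of probability zero, choose it arbitrarily. Conditional independence gives
$$P(h_1\ne h_2\mid y=a)=q_1+q_2-2q_1q_2\ge(q_1+q_2)/2.$$
Therefore
$$P(h_1\ne\phi_h(y))+P(h_2\ne\phi_h(y))\le10\rho.\tag{3}$$
Using (1) and allowing for the replaced examples, we obtain
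$$|\{i:h_1(\tilde x_1^i)\ne\phi_h(y^i)\}|\le22\rho n.\tag{4}$$

Write $J_a=\{i:y^i=a\}$. By (4), $I$ is within Hamming distance $22\rho n$ of one of $\emptyset,J_0,J_1,[n]$. The first is impossible because $|I|\ge n/2$. In the second and third cases, let $y_0$ be the corresponding label.

In the last case, note that one of the two sets (2) given by $h^*$ has size at least $n/2$, hence at least $|I|$. This set is within distance $\rho n$ of some $J_{y_0}$. Thus $|J_{y_0}|\ge(1-23\rho)n$, and $|I\triangle J_{y_0}|\le45\rho n$.

In all cases, (1) yields $P(y=y_0)\ge(1/2-46\rho)/2\ge1/5$. This proves (a).

By (a) and (4), we have $h_1(\tilde x^i_1)=\phi_h(y_0)$ for all but at most $67\rho n<|I|/2$ indices of $I$. Hence $v(h)=\phi_h(y_0)$. Now (b) follows from (3), (a), and $\phi_{h^*}(y_0)=y_0$.

The inversion in (c) produces $y_0$ at every index outside $I\triangle J_{y_0}$ whose observed label is the clean one. These indices form a majority.

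The hypothesis in (d) errs on at most $46\rho n$ clean examples, so (1) proves the claim. □

We call $y_0$ the *reference label*. A region $W\subseteq X_1\times X_2$ stands for the hypothesis that predicts $1-y_0$ on $W$ and $y_0$ elsewhere. By (b), the region $B(h^*)$ has error zero. The condition in (c) holds in the presence of flips, because $0.49+\rho<1/2-45\rho$.

### 3.2. A combinatorial bound

The *trace* of a set $A$ on points $u_1,\dots,u_n$ is $\{i:u_i\in A\}$. A *union trace* of a family $\mathcal D$ is the trace of a possibly empty union of members of $\mathcal D$.

The next two lemmas adapt arguments familiar from random sampling in optimization [7, 11]. In both, $\mathcal D$ has singleton size at most $s$, where $s\ge1$.

**Lemma 2.** *On any sequence of points, $\mathcal D$ has at most $\binom{s+j}{j}$ union traces of size $j$.*

*Proof.* For such a trace $T$, choose a minimal $S_T\subseteq[n]\setminus T$ with the following property: every member of $\mathcal D$ whose trace avoids $S_T$ has its trace inside $T$. The set $[n]\setminus T$ has this property, so $S_T$ exists.

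By minimality, for each $i\in S_T$ some member has a trace that avoids $S_T\setminus\{i\}$ and is not inside $T$. This trace meets $S_T$ exactly in $i$. Hence $|S_T|\le s$.

Any other union trace of size $j$ is not contained in $T$, and therefore meets $S_T$. Apply Fact 3. □

**Lemma 3.** *Draw $n$ independent points from $\mu$. Let $G$ be a union of members of $\mathcal D$, which may depend on these points and on further randomness. For every integer $k\ge s$,*
$$\Pr\big[\text{the trace of }G\text{ has size at most }k,\text{ and }\mu(G)>64k/n\big]\le2^{-k}.$$

*Proof.* Let $E$ be the event that the trace has size at most $k$. Draw $k$ fresh points. Then $\mathbb E[1_E\,\mu(G)^k]$ is the probability that $E$ holds and all fresh points lie in $G$. In that case, the last $k$ of the $n+k$ indices are contained in a union trace of size at most $2k$.

By Lemma 2 there are at most $\sum_{j\le2k}2^{s+j}\le16^k$ such traces. Each contains at most $\binom{2k}{k}$ sets of size $k$. By exchangeability,
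$$\mathbb E[1_E\,\mu(G)^k]\le16^k\binom{2k}{k}\Big/\binom{n+k}{k}\le(32k/n)^k.$$
Markov's inequality completes the proof. □

### 3.3. The union of all light pairs

Let $\mathcal D_b$ be a family over $X_b$ of singleton size at most $s_b$, where $s_b\ge1$, and let $s=\max\{s_1,s_2\}$. Given a product measure $\mu_1\times\mu_2$, call $(A_1,A_2)\in\mathcal D_1\times\mathcal D_2$ *light* if $\mu_1(A_1)\le1/100$. The pair *disagrees* on $x$ if exactly one of $x_1\in A_1$ and $x_2\in A_2$ holds.

The following lemma lets agreement between the views take the place of consistency with the labels.

**Lemma 4.** *Let $r\ge0$ be an integer, and draw $N\ge Ks(r+1)$ independent points from $\mu_1\times\mu_2$. Let $G_b$ be the union of the sets $A_b$ over all light pairs that disagree on at most $r$ of the points. For each $b$, with probability at least $1-\delta$,*
$$\mu_b(G_b)\le K\,\frac{s_b(r+1)+L}{N}.$$

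*Proof.* We first treat $r=0$, with a sample of size $n\ge Ks$. We may assume $s\le n/16$. Fix an integer $k$ with $s_b\le k\le n/32$.

Call $T\subseteq[n]$ *common* if it is a union trace of $\mathcal D_1$ on the first coordinates and of $\mathcal D_2$ on the second. Common sets are closed under union.

By Lemma 2 and exchangeability, a fixed set of size $j$ is a union trace in view $a$ with probability at most $\binom{s_a+j}{j}/\binom nj$. The views are independent. For $k<j\le n/16$, a common set of size $j$ thus exists with probability at most
$$\frac{\binom{s_1+j}{j}\binom{s_2+j}{j}}{\binom nj}\le4^j\Big(\frac{s+j}{n}\Big)^j\le2^{-j}.$$
So, except with probability $2^{-k}$, no common set has its size in $(k,n/16]$. By Fact 2, except with probability $e^{-cn}$, the first set of every light pair has a trace of size at most $3n/100$.

Suppose that both statements hold. A light pair without disagreements has a common trace of size at most $3n/100$, hence of size at most $k$. The union of two common sets of size at most $k$ is common and has size at most $2k\le n/16$, so it too has size at most $k$. By induction over the finitely many traces, the trace of $G_b$ has size at most $k$.

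Put $Z=n\mu_b(G_b)$. Lemma 3 now gives, for a sufficiently small $c$,
$$\Pr[Z>64k]\le2\cdot2^{-k}+e^{-cn}\le3e^{-ck}.$$
The bound $3e^{-ck}$ also holds for $k>n/32$, because $Z\le n$. With $\lambda=c/128$ it follows that
$$\mathbb E\,e^{\lambda Z}\le e^{cs_b/2}+\sum_{k\ge s_b}3e^{c(k+1)/2-ck}\le e^{K's_b}\tag{5}$$
for an absolute constant $K'$.

For general $r$, form $2r+1$ disjoint blocks of size $n=\lfloor N/(2r+1)\rfloor$. Let $Z_1,\dots,Z_{2r+1}$ be the corresponding independent copies of $Z$. A pair with at most $r$ disagreements has none on at least $r+1$ blocks. Each point of $G_b$ therefore lies in the unions associated with at least $r+1$ blocks, and
$$\mu_b(G_b)\le\frac{\sum_jZ_j}{(r+1)n}\le\frac4N\sum_jZ_j.$$
By (5) and Markov's inequality, $\sum_jZ_j\le(K's_b(2r+1)+L)/\lambda$ with probability at least $1-\delta$. □

## 4. Noisy Examples and Co-training

### 4.1. General Upper Bounds on the Sample Size

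Our first learner is an analogue of rule R3 of [10], with candidates in place of the version space.

**Union Rule.** Compute the candidates and their boxes. Find $y_0$ by Lemma 1(c), and output the union $W$ of all boxes.

**Theorem 2.** *Let $s=\max\{s_1^+,s_1^-,s_2^+,s_2^-\}<\infty$ and $m\ge K(s(t+1)+L)$. With probability at least $1-\delta$ over the clean sample, the following holds for every replacement of at most $t$ examples, followed by flips. The Union Rule has error at most*
$$K\max_{o\in\{+,-\}}\frac{\big(s_1^o(t+1)+L\big)\big(s_2^o(t+1)+L\big)}{m^2}.$$

*Proof.* By Fact 2 we may assume that the sample is $10^{-4}$-good.

Condition on the clean labels. The clean instances with a given label are then independent draws from a product measure. For each label that occurs at least $m/4$ times, apply Lemma 4 to these instances with $r=2t$. Do so once for $(\mathcal C_1,\mathcal C_2)$ and once for $(\mathrm{co}(\mathcal C_1),\mathrm{co}(\mathcal C_2))$. This involves at most eight events, all determined by the clean sample. Assume that they hold.

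By Lemma 1(a), the reference label occurs at least $m/4$ times. Let $G_b^+$ and $G_b^-$ be the sets obtained for it from the two applications.

The sides of a box form a light pair by Lemma 1(b), and they disagree on at most $2t$ clean instances. Both sides are concepts if $v(h)=0$, and both are complements of concepts if $v(h)=1$. Consequently
$$B(h^*)\subseteq W\subseteq(G_1^+\times G_2^+)\cup(G_1^-\times G_2^-).$$
By the first inclusion, errors occur only on examples with label $y_0$. By the second, the error is at most
$$\mu_1(G_1^+)\mu_2(G_2^+)+\mu_1(G_1^-)\mu_2(G_2^-).$$
Insert the bounds of Lemma 4. □

**Corollary 1.** *Under malicious or nasty noise with flips:*

*(a) if $\varepsilon\le1/\sigma$ and $\eta\le c\eta_0$, then $O(L\sqrt{\sigma/\varepsilon})$ examples suffice;*

*(b) if $\varepsilon\le1/2$ and $\eta\le c\varepsilon$, then $O((d\ln(1/\varepsilon)+L)/\varepsilon)$ examples suffice.*

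*Proof.* For (a), take $t=\lceil2\eta m+L\rceil$ and put $\zeta=2\eta+3L/m$. Theorem 2, with its constant $K\ge1$, applies if $Ks\zeta\le1$ and gives error at most $K\sigma\zeta^2$.

If $\eta\le\eta_0/(4K)$ and $m\ge6KL/\eta_0$, then $\zeta\le\eta_0/K$. Since $s\le\sigma$, we get $Ks\zeta\le\sqrt{\sigma\varepsilon}\le1$, and the error is at most $\varepsilon$.

For (b), use Lemma 1(c) and (d) with $\rho=10^{-4}\varepsilon$ and $t=\lfloor\rho m\rfloor$. □

**Remark.** Labels enter only through Lemma 1(c), which has two consequences.

First, the flip rate $0.49$ in Theorem 2 can be replaced by $1/2-\gamma$. Take $\rho=\min\{10^{-4},\gamma/50\}$, and require in addition that $t\le\rho m$ and $m\ge K(d\ln(1/\rho)+L)/\rho$.

Second, $W$ can be computed from unlabeled data. One fresh clean labeled example then identifies $y_0$, except with probability equal to the error of $W$. So, for small $\varepsilon\le1/\sigma$ and constant confidence, one labeled and $O(\sqrt{\sigma/\varepsilon})$ unlabeled examples suffice.

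### 4.2. Passing the Kearns–Li Limit

If $\sigma$ is large, the union of all boxes may be too big. Each single box, however, has $(\mu_1\times\mu_2)$-measure $O(\eta^2)$ when $\rho$ is of order $\eta$.

We let the boxes vote and accept a point if it receives a fraction $\tau$ of the weight. This costs error $O(\eta^2/\tau)$ on the reference label. We train the weights so that the error on the other label is about $\eta\tau$. The two terms balance at $\eta^{3/2}$. The training uses the promotion step of Winnow [15] and a standard online-to-batch argument [16].

**Theorem 3.** *For all classes of VC-dimension at most $d$ and all $\varepsilon\le c$, a sample of size $O((d\ln(1/\varepsilon)+L)/\varepsilon)$ suffices under malicious noise of rate $\eta\le c\varepsilon^{2/3}$ with flips.*

*Proof.* After rescaling $\varepsilon$, it is enough to reach error $O(\varepsilon)$ when $\eta\le\varepsilon^{2/3}$. Set
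$$\rho=3\varepsilon^{2/3}\le10^{-4},\qquad\tau=\varepsilon^{1/3},\qquad n=\Big\lceil K\frac{d\ln(1/\varepsilon)+L}{\varepsilon}\Big\rceil,\qquad t=\lfloor\rho n\rfloor,$$
and take a sample of size $2n$. By Facts 1 and 2, each half is $\rho$-good except with probability $2\delta$.

*Step 1: a finite set of boxes.* Apply Lemma 1 to the first half. Call two candidates equivalent if, in each view, they agree on the observed instances of this half. Let $\mathcal R$ contain one candidate from each equivalence class. Sauer's Lemma gives
$$\ln|\mathcal R|\le2d\ln(en/d)=O(\varepsilon n).$$
By Lemma 1(b) and conditional independence, every $h\in\mathcal R$ satisfies
$$P(y=y_0,\ x\in B(h))\le\beta:=(50\rho)^2=O(\varepsilon^{4/3}).\tag{6}$$

Let $g\in\mathcal R$ be equivalent to $h^*$. Then $v(g)=y_0$, and both components of $g$ agree with the clean label on every example of the first half that was not replaced.

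Under malicious noise, the positions of the replacements are independent of the clean sample. Given these positions, the remaining examples are therefore independent draws from $P$, and there are at least $n/2$ of them. Fact 2, with $\varepsilon$ in place of $\rho$, shows that except with probability $\delta$,
$$P(y\ne y_0,\ x\notin B(g))\le P(g_1\ne y\text{ or }g_2\ne y)\le\varepsilon.\tag{7}$$
In Steps 2 and 3 we condition on a first half for which (6) and (7) hold.

*Step 2: training the weights.* Give every $h\in\mathcal R$ weight 1. Process the observed instances $z^1,\dots,z^n$ of the second half in order. Before round $i$, let $\pi_i(x)$ be the fraction of the total weight held by those $h$ with $x\in B(h)$, and put
$$W_i=\{x:\pi_i(x)\ge\tau\}.$$
If $z^i\notin W_i$, double the weight of every $h$ with $z^i\in B(h)$. Otherwise change nothing.

Averaging (6) gives $\mathbb E_P[\pi_i(x)1\{y=y_0\}]\le\beta$, so $P(y=y_0,\ x\in W_i)\le\beta/\tau$. Let $e_i=P(x\in B(g)\setminus W_i)$. By (7), $P(y\ne y_0,\ x\notin W_i)\le e_i+\varepsilon$. Hence
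$$\text{the error of }W_i\text{ is at most }\beta/\tau+\varepsilon+e_i=e_i+O(\varepsilon).\tag{8}$$

*Step 3: bounding $\sum e_i$.* Define
$$U_i=1\{z^i\in B(g)\setminus W_i\},\qquad V_i=\pi_i(z^i)\,1\{z^i\notin W_i\}\in[0,\tau].$$
Round $i$ multiplies the weight of $g$ by $2^{U_i}$ and the total weight by $1+V_i$. Comparing the two at the end gives
$$\textstyle(\ln2)\sum U_i\le\ln|\mathcal R|+\sum V_i.\tag{9}$$

Given the past, $z^i$ is a fresh instance from $P$ with probability $1-\eta$. An adversarial instance contributes at most $\tau$ to $V_i$. The conditional expectations thus satisfy
$$\bar U_i\ge(1-\eta)e_i,\qquad \bar V_i\le\eta\tau+\beta+\tau(e_i+\varepsilon).$$
Apply Fact 1 to both sequences, and use (9) and $2/\ln2<3$. Except with probability $2\delta$,
$$\begin{aligned}(1-\eta)\sum e_i&\le2\sum U_i+2L\\&\le3\ln|\mathcal R|+6\sum\bar V_i+5L\\&\le3\ln|\mathcal R|+6n(\eta\tau+\beta+\tau\varepsilon)+6\tau\sum e_i+5L.\end{aligned}$$
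Since $\eta+6\tau\le1/2$ and $\eta\tau\le\varepsilon$, we conclude that $\sum e_i=O(\varepsilon n)$.

Let $W$ consist of the points that lie in at least half of the $W_i$. Wherever $W$ errs, at least half of the $W_i$ err. By (8), $W$ has error $O(\varepsilon)$.

*Step 4: finding $y_0$.* No observed label has been used so far. The flips might be concentrated in the first half, so we first repair the labels. If both halves are $\rho$-good, so is the whole sample, with $2t$ in place of $t$. Lemma 1(a) and (c), applied to the whole sample, give labels that differ from the clean ones in at most $90\rho n$ places. With these labels, Lemma 1(c) applies to the first half and returns its reference label. □

### 4.3. Lower Bounds

#### 4.3.1. A family of hard sources

We combine the hidden-singleton construction of [10] with the method of induced distributions of [13]. By symmetry, assume $\sigma=s_1^+s_2^+$.

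Choose integers $2\le n_b\le s_b^+-1$ such that $M:=n_1n_2\le1/(16\varepsilon)$. Choose points $a_0,\dots,a_{n_1}\in X_1$ and $a'_0,\dots,a'_{n_2}\in X_2$ on which the classes realize all singletons. Put
$$p=2\varepsilon,\qquad\alpha=8\sqrt{\varepsilon/M}.$$
Then $n_b\alpha\le4\sqrt{\varepsilon M}\le1$.

Let $Q$ generate negative examples with independent views. Each $a_i$ and each $a'_j$ with $i,j\ge1$ has probability $\alpha$, and $a_0$ and $a'_0$ receive the remaining mass.

For $(i,j)\in[n_1]\times[n_2]$, let $Q_{ij}$ be $Q$ conditioned on $x_1\ne a_i$ and $x_2\ne a'_j$. Let $\Delta_{ij}$ be the point mass at the positive example $((a_i,a'_j),1)$. Then
$$P_{ij}=p\Delta_{ij}+(1-p)Q_{ij}$$
is a source. The conditioning event has probability at least $1-2\alpha$, so
$$d_{\rm TV}(P_{ij},Q)\le p+2\alpha,\qquad(1-2\alpha)Q_{ij}\le Q.\tag{10}$$

**Lemma 5.** *Every hypothesis has error at least $2\varepsilon$ under $P_{ij}$ for at least a third of the pairs $(i,j)$.*

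*Proof.* Let $F\subseteq[n_1]\times[n_2]$ be the set of pairs $(i,j)$ for which the hypothesis is positive on $(a_i,a'_j)$. If $|F|\le M/2$, the error is at least $p$ for half of the pairs.

Otherwise, let $N_{ij}$ count the elements of $F$ outside row $i$ and outside column $j$. It is bounded by $N:=(n_1-1)(n_2-1)$, and its average is $|F|N/M>N/2$. Hence $N_{ij}\ge N/4\ge M/16$ for at least a third of the pairs. For these, the error is at least $(1-p)\alpha^2M/16\ge2\varepsilon$. □

#### 4.3.2. Matching lower bounds

**Theorem 4.** *Let $\varepsilon\le1/64$ and $\delta=1/10$.*

*(a) Even without noise, more than $1/(600(\eta_0+\varepsilon))$ examples are necessary.*

*(b) If $\eta\ge100(\eta_0+\varepsilon)$, learning under nasty noise is impossible, and learning under malicious noise requires more than $1/(12\varepsilon)$ examples.*

*(c) If $\eta\ge26(\eta_0+\varepsilon^{2/3})$, learning under malicious noise is impossible.*

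Part (a) is essentially the lower bound of [10].

*Proof.* Choose $(i,j)$ uniformly at random. Suppose that, for every $(i,j)$, the law of the observed sample is within total variation distance $1/6$ of one fixed law. By Lemma 5, every learner then fails with probability at least $1/3-1/6>1/10$. We create this situation in each case.

For any $T\ge4$, we can choose $n_1,n_2$ with
$$\tfrac49\min\{T,\sigma\}\le M\le T.$$
To do so, start at $(2,2)$ and increment one coordinate at a time, as long as $n_b\le s_b^+-1$ and $M\le T$ are preserved. Each step multiplies $M$ by at most $3/2$, and $(s_1^+-1)(s_2^+-1)\ge4\sigma/9$. For this choice,
$$\alpha\le12\eta_0+12\sqrt{\varepsilon/T}.$$

For (a) and (b), take $T=1/(16\varepsilon)$, so that $p+2\alpha\le100(\eta_0+\varepsilon)$. Part (a) follows from $d_{\rm TV}(P_{ij}^m,Q^m)\le m(p+2\alpha)$.

In (b), the nasty adversary applies a maximal coupling of $P_{ij}$ and $Q$ to each example. By (10), this changes the examples independently with probability at most $\eta$. It replaces further examples by themselves to make the probability exactly $\eta$. The observed sample has law $Q^m$, whatever $m$ is.

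A malicious adversary can produce independent examples from any distribution $R\ge(1-\eta)P_{ij}$, by drawing its own examples from $(R-(1-\eta)P_{ij})/\eta$. Since $\eta\ge2\alpha$, (10) allows the choice
$$R_{ij}=p\Delta_{ij}+(1-p)Q.$$
We have $d_{\rm TV}(R_{ij}^m,Q^m)\le2\varepsilon m$, which completes (b).

For (c), take $T=\varepsilon^{-1/3}$, which lies between $4$ and $1/(16\varepsilon)$. Then
$$Mp+2\alpha\le24\eta_0+26\varepsilon^{2/3}\le\eta.$$
Consider
$$R=p\sum_{i',j'}\Delta_{i'j'}+(1-Mp)Q.$$
Since $1-\eta\le(1-Mp)(1-2\alpha)$, (10) gives $R\ge(1-\eta)P_{ij}$ for all $(i,j)$. The adversary can therefore always produce the law $R^m$. □

*Proof of Theorem 1.* The condition $\varepsilon\le1/\sigma$ is equivalent to $\eta_0\ge\varepsilon$. Part (a) thus follows from Corollary 1(a) and Theorem 4(a).

The upper bound in (b) is Theorem 3. The lower bound follows, with $K=200$, from Theorem 4(b) if $\eta_0\ge\varepsilon$, and from Theorem 4(a) otherwise.

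For (c), Theorem 4 gives the impossibility statements. If $\eta_0$ is the larger summand, then $\eta_0\ge\varepsilon$ and Corollary 1(a) supplies a learner. Otherwise, use Theorem 3 for malicious noise and Corollary 1(b) for nasty noise. □

#### 4.3.3. The dependence on the VC-dimension

We use the padding of [10]. The class $\mathcal C^{[q]}$ lives on $q$ disjoint copies of the domain and chooses a concept from $\mathcal C$ separately on each copy. This multiplies the VC-dimension by $q$.

**Corollary 2.** *Let $\mathcal C_1,\mathcal C_2,\varepsilon,\eta$ be as in Theorem 4(b). Learning $\mathcal C_1^{[q]},\mathcal C_2^{[q]}$ with accuracy $\varepsilon/4$ under malicious noise of rate $\eta$ requires more than $q/(16\varepsilon)$ examples.*

*Proof.* Choose $i_1,\dots,i_q\in[n_1]$ and $j_1,\dots,j_q\in[n_2]$ independently and uniformly. An example selects independent uniform copies $r,r'$ for its two views and is then drawn from $P_{i_rj_{r'}}$. This defines a source. As above, the adversary turns each $P_{i_rj_{r'}}$ into $R_{i_rj_{r'}}$.

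Let $m\le q/(16\varepsilon)$ and fix $(r,r')$. With probability at least $1-2mp/q\ge3/4$, no observed positive example uses copy $r$ in the first view or copy $r'$ in the second. Given this event, $(i_r,j_{r'})$ is uniform and independent of the sample.

By Lemma 5, the error on this pair of copies is at least $2\varepsilon$ with probability at least $1/4$. The fraction of such pairs has expectation at least $1/4$, so it exceeds $1/8$ with probability at least $1/7$. In that case the total error exceeds $\varepsilon/4$. □

Applied to classes of singletons, this shows that the sample size in Theorem 3 is optimal in the worst case, for constant confidence, up to the factor $\ln(1/\varepsilon)$.

### 4.4. More Than Two Views

Suppose there are $k$ views, mutually independent given the label, with $y=h_b^*(x_b)$ for every $b$. Constants may now depend on $k$.

**Theorem 5.** *Fix $k\ge2$ and let $\varepsilon$ be sufficiently small. For all classes of VC-dimension at most $d$, a sample of size $O((d\ln(1/\varepsilon)+L)/\varepsilon)$ suffices under malicious noise of rate $c\varepsilon^{2/(k+1)}$ with flips. If all $k$ singleton sizes are infinite, learning is impossible at rate $K\varepsilon^{2/(k+1)}$, even without flips.*

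*Proof.* In the proof of Theorem 3, let $\eta\le\varepsilon^{2/(k+1)}$ and take
$$\rho=3\varepsilon^{2/(k+1)},\qquad\tau=\varepsilon^{(k-1)/(k+1)}.$$
Call a $k$-tuple a candidate if each pair $(h_1,h_b)$ is one, and require goodness for each pair of views $(1,b)$. Define $I$, $y_0$ and $v(h)$ from the first two views, and let $B(h)=\prod_bB_b(h)$.

We have $P(h_1\ne h_b)\le5\rho$ and $P(y=y_0)\ge1/5$. Together with Lemma 1(b), this gives $\mu_b(B_b(h))\le75\rho$ for every $b$. Thus (6) holds with $\beta=(75\rho)^k$, and (7) follows as before. The rest of the proof uses only
$$\beta/\tau=O(\varepsilon),\qquad\eta\tau\le\varepsilon,\qquad\eta+6\tau\le1/2,\qquad\ln|\mathcal R|\le kd\ln(en/d)=O(\varepsilon n),$$
all of which hold.

For the lower bound, use the construction of Section 4.3.1 with $\ell+1$ points in every view, where
$$\ell=\big\lceil\varepsilon^{-(k-1)/(k(k+1))}\big\rceil,\qquad M=\ell^k,\qquad p=2\varepsilon,\qquad\alpha=8\varepsilon^{1/k}/\ell.$$
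For small $\varepsilon$ we have $\ell\ge2$ and $\ell\alpha\le1$.

In Lemma 5, count the elements of $F$ that differ from the hidden tuple in every coordinate. The proof applies with $N=(\ell-1)^k$, because
$$(1-p)\alpha^kN/4\ge(\alpha\ell/2)^k/8\ge2\varepsilon.$$
In (10), $2\alpha$ becomes $k\alpha$. The adversary of Theorem 4(c) therefore succeeds at rate $Mp+k\alpha=O(\varepsilon^{2/(k+1)})$. □

## 5. Final Remarks and Open Questions

*The intermediate range.* The noise thresholds in Theorem 1 are tight for every pair of classes. Between the rates $\sqrt{\varepsilon/\sigma}$ and $\varepsilon^{2/3}$, however, we determine the sample complexity of an individual pair only up to a factor of $d\ln(1/\varepsilon)$. We do not know which combinatorial parameter governs it, or whether the logarithm is needed.

*Stronger insertion adversaries.* Theorem 3 uses the fact that a malicious adversary cannot see future examples. An adversary who sees the whole clean sample, but may only add examples to it, is not covered. Its effect on the sample size is open.

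*Efficiency.* Our learners range over all candidates. It would be interesting to find natural classes with $\sigma=\infty$ for which error $O(\eta^{3/2})$ is attainable in time polynomial in $d$ and $1/\eta$.
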